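# Learning to Control from Scalar Cost Readings over a Lossy Link

Claude

*Autonomous unpublished manuscript*

***Abstract*— How much must a remote controller be told about its plant and its costs in order to perform well over a link that drops packets? We study online linear-quadratic Gaussian control with adversarial cost matrices, where each input is lost with probability $p$. The known regret bound over $T$ rounds is $\mathcal O(\sqrt T)$, for a known plant and cost matrices that are revealed after every round. We let the plant be unknown, and replace the cost matrices by an acknowledgement and one noisy reading of the incurred cost. For uniformly nondegenerate costs whose optimal gains have full row rank, we prove that the minimax regret is $\Theta\big(p^{-1}\log(1+p\sqrt T)\big)$, uniformly down to $p=0$. The regret is therefore logarithmic on a lossy link, although it is of order $\sqrt T$ on a perfect one. Without the rank condition, the optimal rate is $\sqrt T$. Mean-square stability suffices throughout, and the benchmark contains every stationary linear policy.**

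## I. Introduction

In a networked control system, actuation commands travel over a channel that may fail to deliver them. For a known plant and known costs, the effect of these losses is well understood: they raise the optimal cost, and beyond a critical loss rate they prevent stabilization [1], [2]. Much less is known about their effect on *learning*.

Aggarwal, Velicheti and Başar [3] posed this question for adversarially varying quadratic costs. Extending the semidefinite method of [4], they obtained $\mathcal O(\sqrt T)$ regret against mean-square strongly stable linear policies. Their controller knows the plant and is shown both cost matrices after each round. They list unknown dynamics as an extension.

In this paper the plant is unknown and the cost matrices are never shown. Our starting point is that a lost packet is a free experiment. It exposes the state cost and the open-loop dynamics, and the benchmark policy pays for it as well. The contributions are as follows.

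(a) We give a controller with regret $\mathcal O(\Lambda_T(p))$ when the optimal gains have full row rank, where
$$\Lambda_T(p):=\frac{\log(1+p\sqrt T)}{p},\qquad \Lambda_T(0):=\sqrt T .$$
This is $\mathcal O(\log T)$ for each fixed $p>0$. Without the rank condition, the regret is $\mathcal O(\sqrt T)$.

(b) We prove matching lower bounds, jointly in $p$ and $T$, which hold even for a known plant.

(c) We dispense with strong stability. The results cover loss rates at which no controller keeps the fourth moment of the state bounded.

Relative to [3], we add acknowledgements, and we require the conditions on the costs to hold uniformly. We show that logarithmic regret from noisy readings is impossible without this uniformity.

Most related work concerns perfect links. With a known plant and revealed, strongly convex costs, polylogarithmic regret is attainable [5]–[7]. With scalar readings, the regret bounds are $\tilde{\mathcal O}(\sqrt T)$ [8]–[10]. The closest of these is [9], which allows an unknown plant, as well as partial observations and more general disturbances. Lower bounds of order $\sqrt T$ are known for noisy scalar readings [11] and for unknown plants [12]. For a fixed, known cost, identifiability of the optimal gain yields (poly)logarithmic regret [13]–[15], and our rank condition appears in [13] for known $A$. On a lossy link, [16] obtains $\tilde{\mathcal O}(\sqrt T)$ for a scalar plant with a known cost, estimating $A$ from lost packets and $B$ from delivered ones. To our knowledge, no earlier result gives logarithmic regret with an unknown plant, adversarial costs and scalar readings together.

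Several of our tools are borrowed. Computing gains from averaged cost matrices follows [6]. Absorbing estimation errors in a negative regret term follows [7], and the warm-up and fallback follow [13]. Identity (4) is of the type used in [17], [18]. Freezing the parameter to handle Markovian noise is classical [19], and the use of the van Trees inequality [20] for control lower bounds follows [21].

We formulate the problem in Sec. II, study the benchmark in Sec. III, and construct the estimates in Sec. IV. The regret bounds are in Sec. V, followed by an example (Sec. VI), a discussion (Sec. VII), and three appendices.

*Notations:* $|\cdot|$ is the Euclidean norm of a vector, matrix or tuple of matrices, and $\langle\cdot,\cdot\rangle$ is the associated inner product. For a linear operator $\mathcal L$, $\|\mathcal L\|$ is its norm and $\mathcal L^*$ its adjoint. We write $\bar p:=1-p$.

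## II. Problem Formulation

The plant $\theta=(A\ B)$ evolves as
$$X_{k+1}=AX_k+\alpha_kBU_k+W_k,\qquad X_1=W_0, \tag{1}$$
with $X_k\in\mathbb R^n$, $U_k\in\mathbb R^m$, $W_k\sim\mathcal N(0,\Omega)$ and $\Omega\succ0$. The variable $\alpha_k\in\{0,1\}$ vanishes with probability $p$. An adversary fixes the pairs $Y_k=(Q_k,R_k)$ in advance, and a controller $\mathcal C$ incurs
$$J_T(\mathcal C):=\mathbb E\sum_{k=1}^Tc_k,\qquad c_k:=X_k^\top Q_kX_k+\alpha_kU_k^\top R_kU_k .$$

The controller knows $p$, $\Omega$ and $T$, observes the state, and may randomize. After choosing $U_k$, it receives only $\alpha_k$ and the reading $y_k:=c_k+N_k$, where $N_k\sim\mathcal N(0,\nu^2)$ and $\nu\ge0$. All the variables $W_k,\alpha_k,N_k$ are independent. We write $\mathcal F_k$ for the history up to and including $X_k$.

**Assumption 1.** *There are known compact sets $\Theta\ni\theta$, $\mathcal Y\ni Y_k$ and $\mathcal I\ni p$, with $\mathcal Y$ convex and $\mathcal I\subset[0,1)$, such that:*

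1. *$Q\succeq0$, $R\succ0$, and $(A,Q^{1/2})$ is detectable, for all $(Q,R)\in\mathcal Y$ and $(A\ B)\in\Theta$;*
2. *a known gain $K_{\rm s}$ is mean-square stabilizing (MSS) for all plants in $\Theta$ and all $p\in\mathcal I$.*

When $\Theta$ and $\mathcal I$ are singletons, the second condition is just mean-square stabilizability.

**Problem 1.** *Minimize*
$$\mathcal R_T(\mathcal C):=\sup_{\theta\in\Theta,\ Y_1,\dots,Y_T\in\mathcal Y}\Big[J_T(\mathcal C)-\inf_{K\in\mathcal M}J_T(K)\Big],$$
*where the benchmark set $\mathcal M$ is described next.*

The constants $c,C>0$ and $\rho\in(0,1)$, and those hidden in $\mathcal O(\cdot)$, depend only on $(\Theta,\mathcal Y,\mathcal I,K_{\rm s},\Omega,\nu)$. They depend on neither $T$ nor $p\in\mathcal I$. The values of $c$ and $C$ may change between occurrences.

## III. The Benchmark Policy Set $\mathcal M$

We let $\mathcal M$ consist of all policies $U_k=KX_k$ with $K\in\mathbb R^{m\times n}$. Adding conditionally centered noise to such a policy can only increase its cost, so this benchmark is at least as strong as that of [3].

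A *model* is a pair $\phi=(Y,\theta)$, where $Y=(Q,R)$ consists of symmetric matrices. For a model and a gain $K$, define
$$\mathcal L_K(S):=pASA^\top+\bar p(A+BK)S(A+BK)^\top,\qquad M_K(Y):=Q+\bar pK^\top RK .$$
The gain is MSS if $\mathcal L_K$ has spectral radius less than one. In that case, let
$$\begin{gathered}\Sigma_K:=\sum_{i\ge0}\mathcal L_K^i(\Omega),\qquad P_K:=\sum_{i\ge0}(\mathcal L_K^*)^i(M_K(Y)),\\ G_K:=R+B^\top P_KB,\qquad H_K:=G_KK+B^\top P_KA.\end{gathered}\tag{2}$$
The steady-state cost $J(K;\phi):=Tr(M_K(Y)\Sigma_K)=Tr(P_K\Omega)$ is linear in $Y$.

With $X_+=Ax+\alpha Bu+W$ and $v=u-Kx$, expanding the square gives
$$x^\top Qx+\bar pu^\top Ru+\mathbb E[X_+^\top P_KX_+]-x^\top P_Kx=J(K;\phi)+\bar p\,(2v^\top H_Kx+v^\top G_Kv).\tag{3}$$
Averaging (3) in the steady state of another MSS gain $K+V$ yields
$$J(K+V;\phi)-J(K;\phi)=\bar p\,Tr\big((2V^\top H_K+V^\top G_KV)\Sigma_{K+V}\big).\tag{4}$$

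**Definition 1.** *A model $\phi$ is regular if some MSS gain satisfies $H_K=0$ and $G_K\succ0$. By (4), this gain is the unique MSS minimizer of $J(\cdot;\phi)$, and we denote it by $K(\phi)$.*

**Lemma 1.** *Every model in $\mathcal Y\times\Theta$ is regular. Moreover, with $K^*:=K(\frac1T\sum_kY_k,\theta)$,*
$$\inf_{K\in\mathcal M}J_T(K)\ge\sum_{k=1}^TJ(K^*;Y_k,\theta)-C .$$

*Proof.* Under any gain $K$, the matrices $\Sigma_{K,h}:=\mathbb E X_hX_h^\top=\sum_{i<h}\mathcal L_K^i(\Omega)$ increase with $h$. Suppose that
$$Tr(M_K(Y)\Sigma_{K,h})\le a\quad\text{for some }Y\in\mathcal Y.\tag{5}$$
Since $\Sigma_{K,h}\succeq\Omega$, we get $|K|^2\le Ca$. Choose $L$ such that $A-LQ^{1/2}$ is Schur stable, and write
$$X_{k+1}=(A-LQ^{1/2})X_k+[LQ^{1/2}X_k+\alpha_kBKX_k+W_k].$$
For $k\le h$, the bracket has second moment at most $C(1+a)$. Hence $Tr\,\Sigma_{K,h}\le C(1+a)$. The constant is uniform by compactness, because one $L$ serves a neighborhood of $(A,Q)$.

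If $h$ exceeds a constant $h_a$, it follows that $\mathcal L_K^i(\Omega)\preceq\Omega/2$ for some $1\le i\le h_a$. As $\mathcal L_K$ preserves the semidefinite order, $\|\mathcal L_K^j\|\le C_a\rho_a^j$ for all $j$, with $\rho_a<1$.

Consequently, the MSS gains with $J(K;\phi)\le J(K_{\rm s};\phi)$ lie in a compact set of MSS gains, and a minimizer exists. By (4), its gradient is $2\bar pH_K\Sigma_K$, so $H_K=0$. Also $G_K\succeq R\succ0$, which proves regularity.

For the second claim, we may assume that $T$ is large and that $J_T(K)\le CT$. Then (5) holds with $a=2C$, $h=\lceil T/2\rceil$, and $Y$ the average of $Y_h,\dots,Y_T$. The geometric decay just proved gives $J_T(K)\ge\sum_kJ(K;Y_k,\theta)-C$, and $K^*$ minimizes this sum. □

Our controller keeps its model in the compact convex set
$$\mathcal D:=\{(Z,\theta'):\ \mathrm{dist}(Z,\mathcal Y)\le r,\ |\theta'-\theta_{\rm c}|\le r\},$$
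where $\theta_{\rm c}\in\Theta$ is an initial estimate.

**Lemma 2.** *There is $r_0>0$ such that the following hold uniformly over $r\le r_0$ and $\theta_{\rm c}\in\Theta$.*

1. *Every model in $\mathcal D$ is regular, and $K(\cdot)$ is bounded and Lipschitz on $\mathcal D$.*
2. *For every $K\in\mathcal K:=K(\mathcal D)$ and every plant within $r$ of $\theta_{\rm c}$, we have $\|\mathcal L_K^i\|\le C\rho^{2i}$. The function $J$ and its gradient are bounded and Lipschitz on $\mathcal K\times\mathcal D$.*
3. *If $|\theta-\theta_{\rm c}|\le r$, then $\Psi(\phi):=J(K^*;\phi)-J(K(\phi);\phi)$ has a Lipschitz gradient on $\mathcal D$, and*
$$|\nabla\Psi(\phi)|^2\le C|K(\phi)-K^*|^2\le C\Psi(\phi).\tag{6}$$

*Proof.* By (4), the Hessian of $J(\cdot;\phi)$ at $K(\phi)$ is positive definite. The implicit function theorem shows that regularity is an open condition, and that the optimal gain is smooth in $(\phi,p)$. Being MSS is also an open condition, and $J$ is smooth where it holds. Compactness now gives the first two claims.

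For the third, note that $K^*\in\mathcal K$. Since $K(\phi)$ is a critical point,
$$\nabla\Psi(\phi)=\nabla_\phi J(K^*;\phi)-\nabla_\phi J(K;\phi)\big|_{K=K(\phi)}.\tag{7}$$
This gives the Lipschitz property and the first inequality in (6). The second inequality follows from (4). □

**Definition 2.** *The rank condition holds if $K(Y,\theta)$ has rank $m$ for all $Y\in\mathcal Y$, $\theta\in\Theta$ and $p\in\mathcal I$. We set $p_*:=p$ if it holds, and $p_*:=0$ otherwise.*

Since $K(\phi)=-G_K^{-1}B^\top P_KA$, the optimal gain has the same rank as $B$ whenever $A$ is invertible and $Q\succ0$. In this case the condition only says that no actuator is redundant. Under the rank condition, we decrease $r_0$ so that $K^\dagger:=K^\top(KK^\top)^{-1}$ is bounded and Lipschitz on $\mathcal K$.

## IV. Policy Computation using Scalar Readings

Runs of losses can make the state heavy-tailed, so readings taken at large states must be discounted. However, all rounds must keep the same expected weight, since the adversary could otherwise bias the average cost. We reconcile these requirements by normalizing under the stationary law of the current model.

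Let $\mu_{K,\theta'}$ be the stationary law of the state under a gain $K\in\mathcal K$ and a plant $\theta'$ within $r$ of $\theta_{\rm c}$. By Lemma 2, a product $\Phi$ of $i$ successive closed-loop matrices satisfies $\mathbb E|\Phi|^2\le C\rho^{2i}$. Drive two stationary loops by the same noise and losses, and unroll the recursion for their difference. This gives, for every $1$-Lipschitz $f$,
$$\Big|\int f\,d\mu_{K,\theta'}-\int f\,d\mu_{K',\theta''}\Big|\le C(|K-K'|+|\theta'-\theta''|).\tag{8}$$
Each of these laws is the convolution of $\mathcal N(0,\Omega)$ with a law of bounded second moment. Its density is therefore at least $c$ on the unit ball.

For $\phi=(Z,\theta')\in\mathcal D$, put $\mu_\phi:=\mu_{K(\phi),\theta'}$ and $w(x):=(1+|x|^2)^{-2}$. Define a scalar, a matrix, and an operator on symmetric matrices by
$$\Gamma_0:=\int w\,d\mu_\phi,\qquad\Gamma_1:=\int w\,xx^\top d\mu_\phi,\qquad\Gamma_2[S]:=\int w\,(x^\top Sx)\,xx^\top d\mu_\phi .$$
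They are uniformly positive definite by the density bound, and Lipschitz in $\phi$ by (8). The functions
$$g_0:=w/\Gamma_0,\qquad g_1:=w\,\Gamma_1^{-1}x,\qquad g_2:=w\,\Gamma_2^{-1}[xx^\top]$$
satisfy $|g_i|\le C/(1+|x|^2)$ and
$$\int g_0\,d\mu_\phi=1,\qquad\int xg_1^\top d\mu_\phi=I,\qquad\int(x^\top Sx)\,g_2\,d\mu_\phi=S.\tag{9}$$

In round $k$, the controller holds a model $\phi_k=(Z_k,\theta_k)\in\mathcal D$, with $\theta_k=(A_k\ B_k)$, and sets $K_k:=K(\phi_k)$. The round is *active* if $p_*<k^{-1/2}$, and then $\epsilon_k:=k^{-1/2}$. Otherwise it is *passive*, and $\epsilon_k:=0$. With independent $\chi_k\sim\mathrm{Ber}(\epsilon_k)$ and $\xi_k\sim\mathcal N(0,I)$, the input is
$$U_k=K_kX_k+\chi_k\xi_k.\tag{10}$$

Let $e_k:=X_{k+1}-A_kX_k-\alpha_kB_kU_k$, and evaluate each $g_i$ at $(X_k,\phi_k)$. A passive round contrasts delivered packets with lost ones:
$$s_k:=\frac{\alpha_k-\bar p}{p\bar p},\qquad\hat R_k:=s_ky_k(K_k^\dagger)^\top g_2K_k^\dagger,\qquad D_k^B:=s_ke_kg_1^\top K_k^\dagger .$$
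An active round uses the probe instead:
$$s_k:=\frac{\chi_k}{\bar p\epsilon_k},\qquad\hat R_k:=\tfrac12s_ky_kg_0(\xi_k\xi_k^\top-I),\qquad D_k^B:=s_kg_0e_k\xi_k^\top .$$
In both cases, set $\hat Q_k:=y_kg_2-\bar pK_k^\top\hat R_kK_k$ and $D_k^A:=e_kg_1^\top-\bar pD_k^BK_k$. The update direction is
$$D_k:=\big((\hat Q_k,\hat R_k)-Z_k,\ (D_k^A\ D_k^B)\big).\tag{11}$$

Finally, let $\delta_k:=1/\max(kp_*,\sqrt k)$. Note that $\max(1/k,\epsilon_k)\le\delta_k\le k^{-1/2}$.

**Lemma 3.** *Suppose that $|\theta-\theta_{\rm c}|\le r\le r_0$. The following hold with constants independent of $r$.*

1. *$\mathbb E[|D_k|^2\mid\mathcal F_k]\le Ck\delta_k$. For $0\le a\le3$, $\mathbb E[|D_k|(1+|X_{k+1}|^a)\mid\mathcal F_k]\le C(1+|X_k|^a)$.*
2. *$\mathbb E[D_k\mid\mathcal F_k]=f_k(X_k;\phi_k)+\mathcal O(\epsilon_k)$, where $f_k$ is deterministic, bounded by $C$, and $C$-Lipschitz in $(x,\phi)$.*
3. *The function $\bar f_k(\phi):=\int f_k(x;\phi)\,\mu_{K(\phi),\theta}(dx)$ is $C$-Lipschitz. For $\phi=(Z,\theta')$ and $b:=|\theta'-\theta|$,*
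$$\bar f_k(\phi)=\big(Y_k-Z+\mathcal O(b),\ \theta-\theta'+\mathcal O(b^2)\big).\tag{12}$$

*Proof.* Put $\Xi_k:=1+|W_k|+|N_k|+|\xi_k|$. Then $|D_k|\le C(1+|s_k|)\Xi_k^4$ and $|X_{k+1}|\le C(|X_k|+\Xi_k)$. Here $s_k$, $\Xi_k$ and $\mathcal F_k$ are independent, with $\mathbb E|s_k|\le C$ and $\mathbb Es_k^2\le Ck\delta_k$. This proves the first claim.

Write $x=X_k$ and $K=K_k$. In a passive round, $\mathbb Es_k=0$ and $\mathbb Es_k\alpha_k=1$. The conditional means of $\hat R_k$ and $D_k^B$ are therefore
$$(x^\top K^\top R_kKx)(K^\dagger)^\top g_2K^\dagger\qquad\text{and}\qquad(B-B_k)Kxg_1^\top K^\dagger .$$
In an active round they are $g_0R_k$ and $g_0(B-B_k)$, because $\mathbb E[(\xi^\top R\xi)(\xi\xi^\top-I)]=2R$. In both cases,
$$\mathbb E[y_k\mid\mathcal F_k]=x^\top M_K(Y_k)x+\bar p\epsilon_kTr(R_k),\qquad\mathbb E[e_k\mid\mathcal F_k]=\big(A-A_k+\bar p(B-B_k)K\big)x .$$
Define $f_k$ from these expressions by omitting the term in $\epsilon_k$. The product of $w$ with a polynomial of degree at most four is bounded and Lipschitz, which gives the second claim.

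By (9) and $KK^\dagger=I$, the integral of $f_k(\cdot;\phi)$ under $\mu_\phi$ is exactly $(Y_k-Z,\theta-\theta')$. The plant component of $f_k$ is $Cb$-Lipschitz in $x$. Applying (8) proves the third claim. □

## V. Regret Analysis

**Algorithm 1** Erasure-Driven Online LQ Controller

1. Parameters: $r>0$, $q\in(2,3]$, $k_0\in\mathbb N$ and $C_0>0$. Set $\bar x:=T^{1/(q-2)}$.
2. For $T_0:=\min(T,\lceil C_0\log T\rceil)$ rounds, apply $U_k=K_{\rm s}X_k+\xi_k$ and record $z_k:=(X_k;\alpha_kU_k)$.
3. Minimize $\sum_{k\le T_0}|X_{k+1}-\theta'z_k|^2/(1+|z_k|^2)$ over all $\theta'$. Let $\theta_{\rm c}$ be a point of $\Theta$ nearest to a minimizer.
4. Renumber the remaining rounds as $k_0,\dots,k_1$, and choose $\phi_{k_0}\in\mathcal Y\times\{\theta_{\rm c}\}$.
5. For $k=k_0,\dots,k_1$:
   - If $|X_k|>\bar x$, *fall back* to the gain $K_{\rm s}$ for all remaining rounds.
   - Otherwise, apply (10), compute (11), and set $\phi_{k+1}=\mathrm{Proj}_{\mathcal D}\big[\phi_k+\tfrac2kD_k\big]$.

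A step size of $1/k$ would average the estimates uniformly. The larger step $2/k$ creates a negative term in the regret, which absorbs the errors caused by the unknown plant.

**Theorem 1.** *Under Assumption 1, there are parameters $r,q,k_0,C_0$, independent of $T$ and $p$, for which Algorithm 1 satisfies, for all $T\ge2$ and $p\in\mathcal I$,*
$$\mathcal R_T\le\begin{cases}C\Lambda_T(p)&\text{under the rank condition},\\ C\sqrt T&\text{in general.}\end{cases}$$

*Proof.* See Appendix B. □

**Theorem 2.** *Let Assumption 1 hold and let $\nu>0$. Fix $\theta\in\Theta$ and an interior point $Y^\circ$ of $\mathcal Y$ such that $K^\circ:=K(Y^\circ,\theta)\ne0$ for all $p\in\mathcal I$. With constants that may also depend on $(Y^\circ,\theta)$, every controller satisfies the following, even if it knows $\theta$.*

1. *$\mathcal R_T\ge c\Lambda_T(p)-C$.*
2. *If $K^\circ$ has rank less than $m$, then $\mathcal R_T\ge c\sqrt T-C$.*
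3. *If the adversary may use all costs $\lambda Y$ with $0<\lambda\le1$ and $Y\in\mathcal Y$, then $\mathcal R_T\ge cT^{(q-2)/4}-C$, with $q>2$ as in Theorem 1.*

*Proof.* See Appendix C. □

The costs in the third part are bounded, and each satisfies the first condition of Assumption 1. Thus the compactness of $\mathcal Y$ cannot be dropped from the logarithmic bound. Combining the two theorems with the observation after Definition 2 gives the order of the optimal value of Problem 1.

**Corollary 1.** *Let Assumption 1 hold with $\nu>0$. Suppose that $\mathcal Y$ has nonempty interior, $Q\succ0$ on $\mathcal Y$, and $A$ is invertible on $\Theta$. Then, for all $T\ge C$ and $p\in\mathcal I$:*

1. *if every $B$ has rank $m$, then $c\Lambda_T(p)\le\inf_{\mathcal C}\mathcal R_T(\mathcal C)\le C\Lambda_T(p)$;*
2. *if some $B\neq0$ has rank less than $m$, then $c\sqrt T\le\inf_{\mathcal C}\mathcal R_T(\mathcal C)\le C\sqrt T$.*

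## VI. An Example

Take $n=m=1$, $\mathcal Y=[1,2]^2$, $\mathcal I=[0,0.24]$ and $\nu=1$, and let $\Theta$ be a small closed ball around $(A\ B)=(2\ 1)$. The gain $K_{\rm s}=-2$ is MSS because $4p<1$, so the first part of Corollary 1 applies.

For the nominal plant, a run of $i$ losses contributes at least $3\Omega^2(16p)^i$ to the fourth moment of the state. When $p>1/16$, this moment is therefore unbounded under every controller.

Under a gain $K$, delivered packets carry information only about $Q+RK^2$ and $A+BK$. Lost packets carry information about $Q$ and $A$, which completes the model. Table I evaluates the resulting rate.

| $p$ | $0$ | $0.001$ | $0.01$ | $0.1$ | $0.2$ |
|---|---|---|---|---|---|
| $\Lambda_T(p)$ | 10000 | 2398 | 462 | 69 | 38 |

TABLE I: The minimax rate for $T=10^8$, without its constant factor.

## VII. Conclusion & Discussions

We have determined the minimax regret of online control over a lossy link with an unknown plant and noisy scalar readings. Under the rank condition, losses take over from deliberate probing after about $p^{-2}$ rounds, and the regret grows logarithmically from then on.

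*Revealed costs:* With the information available in [3], one can take $\theta_k=\theta_{\rm c}=\theta$, $\epsilon_k=0$ and $D_k=(Y_k-Z_k,0)$. Lemma 3 then holds with $\delta_k=1/k$. The same proof gives $\mathcal O(\log T)$ regret under Assumption 1, without acknowledgements or the rank condition.

*Computation:* Each round requires an optimal gain, a projection, and the integrals $\Gamma_i$. Errors of order $k^{-1/2}$ in the inverses $\Gamma_i^{-1}$ are harmless. They change $\mathbb E[D_k\mid\mathcal F_k]$ by $\mathcal O(\sqrt{\delta_k})$, which the bound in Lemma 5 accommodates.

*Limitations:* Our constants and tuning parameters come from compactness, and we do not track their dependence on the dimensions or the stability margin. The lower bounds require $\nu>0$. The optimal rate without acknowledgements remains open.

## Appendix A

Here we study Step 5 of Algorithm 1 with the fallback removed. We assume that $r\le r_0$ and $|\theta_{\rm c}-\theta|\le r/2$. Sums over $k$ run from $k_0$ to $k_1$, and $\mathcal L_K$ refers to the true plant.

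**Lemma 4.** *There are $q\in(2,3]$ and $k_0$ such that, for $l\ge k\ge k_0$ and $1\le a\le q$,*
$$\mathbb E[|X_l|^a\mid\mathcal F_k]\le C(1+|X_k|^a).$$
*The same bound holds at all times under a fixed gain in $\mathcal K\cup\{K_{\rm s}\}$, with or without the added input $\xi_k$.*

*Proof.* Let $\Pi_K:=\sum_{i\ge0}(\mathcal L_K^*)^i(I)$ and $v_K(x):=(x^\top\Pi_Kx)^{1/2}$. We have $I\preceq\Pi_K\preceq CI$, and $\Pi_K$ is Lipschitz in $K$. For $x_+=(A+\alpha BK)x$,
$$\mathbb Ev_K(x_+)^2=v_K(x)^2-|x|^2\le(1-c)v_K(x)^2,\qquad v_K(x_+)\le Cv_K(x).$$
Thus $\mathbb Ev_K(x_+)^q\le C^{q-2}(1-c)v_K(x)^q$. Choose $q>2$ so that this factor is less than one. By Minkowski's inequality,
$$\mathbb E[v_{K_k}(X_{k+1})^q\mid\mathcal F_k]\le(1-c)v_{K_k}(X_k)^q+C.\tag{13}$$
Replacing $K_k$ by $K_{k+1}$ on the left adds at most
$$\frac Ck\,\mathbb E[|D_k||X_{k+1}|^q\mid\mathcal F_k]\le\frac Ck(1+|X_k|^q),$$
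by Lemma 3. For large $k_0$, the contraction survives. Iterating proves the case $a=q$, and Jensen's inequality gives the rest. For a fixed gain, (13) alone suffices. □

From now on, assume that $\mathbb E|X_{k_0}|^q\le C$. Let $k_0\le t\le u<l$ and $a\in\{1,2\}$. Conditioning successively on $\mathcal F_{u+1}$ and $\mathcal F_u$, Lemmas 3 and 4 give
$$\mathbb E\big[|\phi_{u+1}-\phi_u|(1+|X_l|^a)\mid\mathcal F_t\big]\le\frac Cu(1+|X_t|^a).\tag{14}$$

**Lemma 5.** *Let $\psi$ be a bounded Lipschitz vector field on $\mathcal D$. With $C$ also depending on its bound and its Lipschitz constant,*
$$\mathbb E\langle\psi(\phi_k),D_k-\bar f_k(\phi_k)\rangle\le C\delta_k+C\big(\delta_k\,\mathbb E|\psi(\phi_k)|^2\big)^{1/2}.$$

*Proof.* Put $\tilde f:=f_k-\bar f_k$. By Lemma 3, it suffices to bound $\mathbb E\langle\psi(\phi_k),\tilde f(X_k;\phi_k)\rangle$. Let $\ell:=\lceil\log k/\log(1/\rho)\rceil$. We may assume that $k-\ell\ge\max(k_0,k/2)$, since otherwise $k\le C$ and the claim is immediate.

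Fix $0\le i\le\ell$ and put $t:=k-i$. Given $\mathcal F_t$, draw $X'_t\sim\mu_{K_t,\theta}$ independently of the future. Let $X'_{l+1}:=(A+\alpha_lBK_t)X'_l+W_l$. By stationarity, $\mathbb E[\tilde f(X'_k;\phi_t)\mid\mathcal F_t]=0$. Moreover,
$$X_k-X'_k=\Phi_t(X_t-X'_t)+\sum_{l=t}^{k-1}\Phi_{l+1}\alpha_lB\big[(K_l-K_t)X_l+\chi_l\xi_l\big],$$
where $\Phi_l:=(A+\alpha_{k-1}BK_t)\cdots(A+\alpha_lBK_t)$ and $\Phi_k:=I$.

We have $\mathbb E[|\Phi_l|\mid\mathcal F_l]\le C\rho^{k-l}$ and $\mathbb E|\chi_l\xi_l|\le C\delta_k$. By (14), the conditional means of $|K_l-K_t||X_l|$ and $|\phi_k-\phi_t|$ given $\mathcal F_t$ are at most $C(\ell/k)(1+|X_t|)$. Since $\tilde f$ is Lipschitz,
$$\big|\mathbb E[\tilde f(X_k;\phi_k)\mid\mathcal F_{k-i}]\big|\le C(\rho^i+\ell/k+\delta_k)(1+|X_{k-i}|).\tag{15}$$

Now write
$$\psi(\phi_k)=\psi(\phi_{k-\ell})+\sum_{i=0}^{\ell-1}\big[\psi(\phi_{k-i})-\psi(\phi_{k-i-1})\big].$$
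The $i$th increment is $\mathcal F_{k-i}$-measurable. By (14) and (15), the increments contribute at most
$$\frac Ck\sum_{i<\ell}(\rho^i+\ell/k+\delta_k)\le\frac Ck .$$

By (15) and the Cauchy–Schwarz inequality, the first term contributes at most $C(\ell/k+\delta_k)(\mathbb E|\psi(\phi_{k-\ell})|^2)^{1/2}$. Boundedness of $\psi$ and (14) give $\mathbb E|\psi(\phi_{k-\ell})-\psi(\phi_k)|^2\le C\ell/k$. The claim follows because $\ell/k+\delta_k\le C\sqrt{\delta_k}$ and $(\ell/k+\delta_k)\sqrt{\ell/k}\le C\delta_k$. □

**Lemma 6.** *Let $\Delta_k:=J(K_k;Y_k,\theta)-J(K^*;Y_k,\theta)$. If $r$ is a sufficiently small constant, then $\sum_k\mathbb E\Delta_k\le C+C\sum_k\delta_k$.*

*Proof.* For $\phi=(Z,\theta')$, put $d:=\mathrm{dist}(Z,\mathcal Y)$ and $b:=|\theta'-\theta|$. We use the potential
$$F(\phi):=\Psi(\phi)+a_1d^2+a_2b^2,$$
choosing first $r$, then $a_1$, and then $a_2$. Write $\eta:=2/k$.

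We begin with the projection. Let $(n_1,n_2):=\phi_k+\eta D_k-\phi_{k+1}$. If $n_1\ne0$, projecting lowers $d$ from $r+|n_1|$ to $r$, so it lowers $d^2$ by at least $r|n_1|$. If $n_2\ne0$, it lowers $b^2$ by at least $2\langle n_2,\theta_{k+1}-\theta\rangle\ge r|n_2|$, because $|\theta-\theta_{\rm c}|\le r/2$. On the other hand, Lemma 2 gives
$$\Psi(\phi_{k+1})\le\Psi(\phi_k)+\eta\langle\nabla\Psi(\phi_k),D_k\rangle+C(|n_1|+|n_2|)+C\eta^2|D_k|^2 .$$
The gradients of $d^2$ and $b^2$ are globally Lipschitz. Hence, for $a_1,a_2\ge C/r$,
$$F(\phi_{k+1})\le F(\phi_k)+\eta\langle\nabla F(\phi_k),D_k\rangle+C\eta^2|D_k|^2.\tag{16}$$

Next we bound the drift, with all functions evaluated at $\phi_k$. By (7) and the linearity of $J$ in the cost,
$$\langle\nabla_Z\Psi,Y_k-Z_k\rangle=J(K^*;Y_k,\theta_k)-J(K_k;Y_k,\theta_k)-\Psi\le-\Delta_k-\Psi+Cb\sqrt\Psi .$$
The inequality follows by integrating the plant gradient of $J(K^*;\cdot)-J(K_k;\cdot)$ from $\theta_k$ to $\theta$. This gradient has norm at most $C|K_k-K^*|\le C\sqrt\Psi$.

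Convexity of $\mathcal Y$ gives $\langle\nabla d^2,Y_k-Z_k\rangle\le-2d^2$. Combining these bounds with (6) and (12), we obtain
$$\langle\nabla F,\bar f_k\rangle\le-\Delta_k-\Psi+C_1b\sqrt\Psi+a_1(-2d^2+C_1bd)+a_2(-2b^2+C_1b^3),$$
where $C_1$ does not depend on $r,a_1,a_2$. Since $b\le2r$, choosing $r\le1/(2C_1)$ gives $C_1b^3\le b^2$. For large $a_2$, Young's inequality then yields
$$\langle\nabla F,\bar f_k\rangle\le-\Delta_k-\tfrac34F.\tag{17}$$

Finally, $|\nabla F|^2\le CF$ by (6). Lemma 5 with $\psi=\nabla F$ therefore gives
$$\mathbb E\langle\nabla F,D_k-\bar f_k\rangle\le C\delta_k+\tfrac14\mathbb EF .$$
Substituting this bound, (17), and $\mathbb E|D_k|^2\le Ck\delta_k$ into (16), we arrive at
$$\mathbb E\Delta_k\le\frac{k-1}2\,\mathbb EF(\phi_k)-\frac k2\,\mathbb EF(\phi_{k+1})+C\delta_k .$$
The sum telescopes, and $0\le F\le C$ on $\mathcal D$. □

**Lemma 7.** $\sum_k\mathbb Ec_k\le\sum_k\mathbb EJ(K_k;Y_k,\theta)+C+C\sum_k\delta_k$.

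*Proof.* Define the deterministic functions
$$P_k(K):=\sum_{l=k}^{k_1}(\mathcal L_K^*)^{l-k}(M_K(Y_l)),\qquad P_{k_1+1}:=0 .$$
Telescoping gives $\|\mathcal L_K^i-\mathcal L_{K'}^i\|\le Ci\rho^{2i}|K-K'|$ on $\mathcal K$, so the $P_k$ are uniformly bounded and Lipschitz. From (1) and (10),
$$\mathbb E\big[c_k+X_{k+1}^\top P_{k+1}(K_k)X_{k+1}\mid\mathcal F_k\big]=X_k^\top P_k(K_k)X_k+Tr(P_{k+1}(K_k)\Omega)+\mathcal O(\epsilon_k).$$
By (14), replacing $K_k$ by $K_{k+1}$ on the left changes the expectation by at most $C/k$. Summing over $k$ gives
$$\sum_k\mathbb Ec_k\le C+C\sum_k\delta_k+\sum_{k<l\le k_1}\mathbb E\,Tr\big(M_{K_k}(Y_l)\,\mathcal L_{K_k}^{l-k-1}(\Omega)\big).$$

In the last sum, replace $K_k$ by $K_l$. Since $\mathbb E|K_l-K_k|\le C(l-k)/k$, the total error is at most
$$C\sum_{k<l}\frac{(l-k)^2\rho^{2(l-k)}}{k}\le C\sum_k\frac1k .$$
For each $l$, the resulting terms are nonnegative and sum to at most $J(K_l;Y_l,\theta)$. □

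## Appendix B

*Proof of Theorem 1.* Fix $q,k_0,r$ as in Appendix A. By Lemma 4, the warm-up costs at most $CT_0=\mathcal O(\log T)$. Since $\Lambda_T(p_*)\ge\log(1+\sqrt T)$, this is within the claimed bound, and we may assume that $T_0<T$.

*Initial estimate.* Let $\mathcal G:=\{|\theta_{\rm c}-\theta|\le r/2\}$. We show that $\mathbb P(\mathcal G^c)\le Ce^{-cT_0}$.

During the warm-up, put $V_k:=1+v_{K_{\rm s}}(X_k)^q$. By (13), there are constants $c_2,C_2>0$ such that
$$\mathbb E[V_{k+1}\mid\mathcal F_k]\le V_k\exp\big(-c_2+C_2\mathbf 1\{|X_k|\le C_2\}\big).$$
Let $L$ count the rounds $k<T_0$ with $|X_k|\le C_2$. The corresponding supermartingale gives $\mathbb E\exp(c_2T_0-C_2L)\le C$. Hence $L\ge cT_0$, except with probability $Ce^{-cT_0}$.

Put $O_k:=z_kz_k^\top/(1+|z_k|^2)$. When $|X_k|\le C_2$, the conditional law of $z_{k+1}$ dominates a constant multiple of Lebesgue measure on the unit ball. Thus $\mathbb E[O_{k+1}\mid\mathcal F_k]\succeq cI$ in those rounds. Apply Azuma's inequality entrywise to $O_{k+1}-\mathbb E[O_{k+1}\mid\mathcal F_k]$, separately for even and odd $k$. We obtain $\sum_{k\le T_0}O_k\succeq cT_0I$, except with probability $Ce^{-cT_0}$.

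The least-squares error is
$$\Big(\sum_{k\le T_0}\frac{W_kz_k^\top}{1+|z_k|^2}\Big)\Big(\sum_{k\le T_0}O_k\Big)^{-1}.$$
The first factor is a martingale with uniformly sub-Gaussian increments. The error is therefore at most $r/4$, except with probability $Ce^{-cT_0}$. Passing to a nearest point of $\Theta$ at most doubles it, which proves the claim. We choose $C_0$ so that $\mathbb P(\mathcal G^c)\le1/(T\bar x^2)\le1/2$.

*Cost on $\mathcal G^c$.* Falling back from a state $x$ with $|x|>\bar x\ge T$ costs at most $C(T+|x|^2)\le C|x|^2$. A fallback at time $k_0$ thus contributes at most $C\,\mathbb E|X_{k_0}|^2\le C$. In any round before the fallback, the conditional means of $c_k$ and $|X_{k+1}|^2$ are at most $C\bar x^2$. The total contribution of $\mathcal G^c$ is therefore at most $C+CT\bar x^2\,\mathbb P(\mathcal G^c)\le C$.

*Cost on $\mathcal G$.* Conditionally on $\mathcal G$, the hypotheses of Appendix A hold. Until it falls back, the algorithm follows the trajectory studied there. Since costs are nonnegative, the fallback adds at most
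$$C\sum_k\mathbb E\big[|X_k|^2\mathbf 1\{|X_k|>\bar x\}\mid\mathcal G\big]\le CT\bar x^{2-q}=C$$
to the cost of that trajectory. Lemmas 6 and 7 bound the latter cost by $\sum_kJ(K^*;Y_k,\theta)+C+C\sum_k\delta_k$.

Adding the contributions, and using $J(K^*;Y_k,\theta)\ge0$ and Lemma 1, we get
$$\mathcal R_T\le C\log T+C\sum_{k=1}^T\delta_k .$$
The theorem follows from
$$\sum_{k=1}^T\delta_k\le\int_0^T\frac{2\,dt}{\sqrt t+p_*t}=4\Lambda_T(p_*)\le4\sqrt T.\qquad\square$$

## Appendix C

We use the van Trees inequality [20] in the following form. Let $\gamma$ have a continuously differentiable density on a compact interval, vanishing at the endpoints, with Fisher information $I_0$. Let the data have a likelihood that is smooth in $\gamma$, with centered score and Fisher information $I(\gamma)$. Then, for smooth $\psi$, every estimator $\hat\psi$ satisfies
$$\mathbb E(\hat\psi-\psi(\gamma))^2\ge\frac{(\mathbb E\psi'(\gamma))^2}{I_0+\mathbb EI(\gamma)}.$$
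Let $\pi_a$ denote the density $a^{-1}\cos^2(\pi t/(2a))$ on $[-a,a]$. Its Fisher information is $\pi^2/a^2$.

*Proof of Theorem 2.* We bound the regret from below by its average over random cost sequences.

*The costs.* For parts 1 and 3, let $\Delta_R:=I$ and $p^\circ:=p$. For part 2, let $\Delta_R:=uv^\top+vu^\top$ and $p^\circ:=0$. Here $u$ is a leading left singular vector of $K^\circ$, and $v$ is a unit vector with $v^\top K^\circ=0$. In all cases $|\Delta_RK^\circ|\ge c$, and in part 2 we also have $K^{\circ\top}\Delta_RK^\circ=0$. Define
$$\Delta:=(-\bar pK^{\circ\top}\Delta_RK^\circ,\ \Delta_R),\qquad Y^\gamma:=Y^\circ+\gamma\Delta,\qquad K^\gamma:=K(Y^\gamma,\theta).$$
Since $M_{K^\circ}(\Delta)=0$, the matrix $P_{K^\circ}$ does not depend on $\gamma$. Differentiating the optimality condition, with the Hessian given by (4), shows that
$$\dot K:=\partial_\gamma K^\gamma\big|_{\gamma=0}=-G_{K^\circ}^{-1}\Delta_RK^\circ,\qquad|\dot K|\ge c .$$

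For $h,\lambda\in(0,1]$, draw $\gamma\sim\pi_{ah}$ and $\beta_k\sim\pi_a$ independently, and set
$$Y_k:=\lambda\big(Y^\gamma+\beta_k(I,I)\big).$$
Choose the constant $a$ so small that the pairs $Y_k/\lambda$ lie in $\mathcal Y$ and are uniformly positive definite. Decreasing $a$ further, $\psi(\gamma):=\langle K^\gamma,\dot K\rangle/|\dot K|$ satisfies $\psi'\ge c$ on $[-a,a]$. We may assume that the controller has finite expected cost. Put
$$S_t:=\sum_{k\le t}\mathbb E|U_k-K^\gamma X_k|^2 .$$

*Regret controls $S_T$.* Let $\bar J:=\mathbb EJ(K^\gamma;Y^\gamma,\theta)$ and $r_t:=\sum_{k\le t}(\mathbb Ec_k/\lambda-\bar J)$. Comparison with $K^\gamma$ gives $\mathcal R_T\ge\lambda r_T$.

The variable $\beta_k$ is centered and independent of $z_k:=(X_k;\alpha_kU_k)$. Summing (3) therefore gives $r_t\ge cS_t-C\,\mathbb E|X_{t+1}|^2$. Positive definiteness gives $\mathbb E|X_{t+1}|^2\le C(1+\mathbb Ec_t/\lambda)$, and $\mathbb Ec_t/\lambda=r_t-r_{t-1}+\bar J$. Hence there are constants $C_3,C_4>0$ with
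$$(1+C_3)(r_t+C_4)\ge C_3(r_{t-1}+C_4)+cS_t .$$
By induction from the empty sum, $r_t+C_4\ge0$ for all $t$. Taking $t=T$, we conclude that
$$\mathcal R_T\ge\lambda(cS_T-C).\tag{18}$$

*Information.* Let $\mathcal H_k$ consist of the controller's random seed and $(X_i,U_i,\alpha_i,y_i)_{i<k}$. In its likelihood, only the factors for the readings depend on $\gamma$. Given the past and $z_i$, the reading $y_i$ is a known quantity plus $\gamma\lambda\sigma_i+\lambda\beta_i|z_i|^2+N_i$, where
$$\sigma_i=\alpha_i\big[U_i^\top\Delta_RU_i-(K^\circ X_i)^\top\Delta_RK^\circ X_i\big]+(\alpha_i-\bar p)(K^\circ X_i)^\top\Delta_RK^\circ X_i.\tag{19}$$

This is a smooth location family, because $\nu>0$. The Fisher information of a sum of independent noises is at most that of either summand. The average information in $y_i$ is thus at most $C\iota_i$, where
$$\iota_i:=\mathbb E\frac{\lambda^2\sigma_i^2}{(1+\lambda|z_i|^2)^2}.$$
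The scores are martingale differences, so these contributions add.

Given $\mathcal H_k$, the state $X_k$ is independent of $\gamma$ and has covariance $\Omega$. The input $U_k$ is a function of $(\mathcal H_k,X_k)$. The van Trees inequality now gives
$$\mathbb E|U_k-K^\gamma X_k|^2\ge c\,\mathbb E\big|K^\gamma-\mathbb E[K^\gamma\mid\mathcal H_k]\big|^2\ge\frac c{h^{-2}+\sum_{i<k}\iota_i}.\tag{20}$$

*Parts 1 and 2.* Take $\lambda=1$ and $h^2=\max(p^\circ,T^{-1/2})$. The first term in (19) has magnitude at most $C|z_i|(|U_i-K^\gamma X_i|+h|X_i|)$. The second vanishes in part 2. In part 1 it contributes at most $C\,\mathbb E(\alpha_i-\bar p)^2\le Cp$ to $\iota_i$. Hence
$$\iota_i\le C\big(h^2+\mathbb E|U_i-K^\gamma X_i|^2\big).$$
Summing (20) yields
$$S_T\ge\sum_{k=1}^T\frac c{h^{-2}+(k-1)h^2+S_T}\ge\frac c{h^2}\log\Big(1+\frac{Th^4}{1+h^2S_T}\Big).$$
With $s:=h^2S_T$, it follows that
$$\log(1+Th^4)\le\log\Big(1+\frac{Th^4}{1+s}\Big)+\log(1+s)\le Cs .$$
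Therefore $S_T\ge ch^{-2}\log(1+Th^4)$. Considering $p^\circ\sqrt T\ge1$ and $p^\circ\sqrt T<1$ separately, we obtain $S_T\ge c\Lambda_T(p^\circ)$. Both parts follow from (18).

*Part 3.* Take $h=1$ and $\lambda=T^{-1/2}$. Let $z_i^*$ be the analogue of $z_i$ under the gain $K^\gamma$, with the same noise and losses. Lemma 4 gives $\mathbb E|z_i^*|^q\le C$. The difference of the two states is the response of the loop with gain $K^\gamma$ to the inputs $U_i-K^\gamma X_i$. Lemma 2 and Young's convolution inequality thus give $\sum_{i\le T}\mathbb E|z_i-z_i^*|^2\le CS_T$. Moreover,
$$\iota_i\le C\,\mathbb E\min(1,\lambda^2|z_i|^4)\le C\big(\lambda^{q/2}\,\mathbb E|z_i^*|^q+\lambda\,\mathbb E|z_i-z_i^*|^2\big).$$
Summing (20) gives $S_T\ge cT/(1+T\lambda^{q/2}+\lambda S_T)$. Since $q\le3$,
$$S_T\ge c\min\big(T,\ \lambda^{-q/2},\ \sqrt{T/\lambda}\big)=cT^{q/4}.$$
Substituting this into (18) completes the proof. □
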